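\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\evo}{\textsc{evo-SMC}}
\newcommand{\stevo}{\textsc{st-evo-SMC}}
\newcommand{\eps}{\varepsilon}

\title{Does Running Longer Help? Exact Ratios of Size-Indexed Evolutionary Algorithms for Submodular Maximization with Cost Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm \evo{} of Zhu, Basu and Pavan maximizes a monotone submodular function $f$ under a modular cost $c$ by evolving the most valuable and the densest set of each size. It reaches ratio $1/2$ in $O(n^3)$ iterations and can then be left running. We determine what the extra time buys in the worst case. Reaching $1/2+\eps$ takes $n^{\Theta(n)}$ iterations, more than exhaustive search. An exponential bound persists with any number of elites per size, any surrogates that increase with value and density, and heavy-tailed mutation. Even on a linear knapsack instance that the greedy algorithm solves exactly, \evo{} stays below $1/2+\eps$ for $\exp(n^{\Omega(1)})$ iterations. We also find the exact polynomial-time ratio when the density is replaced by $f/c^\alpha$: it is $0$ for $\alpha<1$ and $1/(1+\alpha)$ for $\alpha\ge1$.
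\end{abstract}

\section{Introduction}
A set function is submodular if the gain from an item never grows as the set receiving it grows, and monotone if no gain is negative. In Submodular Maximization with Cost constraints (SMC), each of $n$ items has a cost, and we seek a set of maximum value within a budget $\beta$. Greedy selection with partial enumeration attains the optimal ratio $1-1/e$ \cite{svi}. The much faster Greedy+Max attains $1/2$ \cite{yza}.

Evolutionary algorithms for SMC keep a population of sets and improve it by random mutation. POMC \cite{pomc} keeps a Pareto front of value against cost, which may be very large. EAMC \cite{eamc} keeps only two sets of each size, the best by value and the best by the surrogate $f/(1-e^{-c/\beta})$. It guarantees $\frac12(1-1/e)$ in polynomial time. Zhu, Basu and Pavan \cite{zbp} took the density $f/c$ as the surrogate and obtained $1/2$ with \evo{} and its biased variant \stevo. Liu and Qian \cite{lq} later proved ratio $1/2$ for POMC and $0.6174$ for a new Pareto method, EPOL.

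One reason given in \cite{zbp} for preferring evolution to greedy selection is that a longer run may escape local optima. The small examples on which greedy methods fail say nothing about this, because mutation finds any optimum of constant size in polynomial time. We therefore ask what ratio \evo{} guarantees when it is given an \emph{arbitrary} polynomial number of iterations, and whether another surrogate would make better use of them.

\subsection{Our Contributions}
We show that the ratio remains $1/2$. Theorem~\ref{th:barrier} gives a coverage instance on which \evo, \stevo{} and EAMC need $n^{\Omega(n)}$ iterations to exceed $1/2+\eps$, with overwhelming probability. This is tight, since every iteration produces an optimum with probability at least $n^{-n}$. The cause is one selection rule: a set is discarded when another of the same size is both more valuable and denser. The theorem covers a broad class of algorithms with this rule, so further elites of this kind or heavier-tailed mutation cannot close the gap to EPOL.

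We then study \evo$(\alpha)$, which uses the surrogate $f/c^\alpha$. Like the density, this surrogate ranks sets independently of the budget and of the units of value and cost. Theorem~\ref{th:alpha} determines the polynomial-time ratio for every $\alpha\ge0$. The exponent chosen in \cite{zbp} is the unique best one, and it sits at a discontinuity. The worst case is always attained by a \emph{modular} objective, for which the problem has an FPTAS. For \evo{} itself, Theorem~\ref{th:knap} makes the modular trap last $\exp(n^{1/40})$ iterations. Table~\ref{tab} summarizes the ratios. We know of no earlier limit below $1-1/e$ for any of these algorithms.

\begin{table}[t]
\centering
\caption{Ratios attainable in polynomially many iterations.}\label{tab}
\begin{tabular}{lcc}
\hline
Algorithm & Published guarantee & This work\\
\hline
EAMC \cite{eamc} & $\frac12(1-1/e)$ & at most $1/2$\\
\stevo{} \cite{zbp} & $1/2$ & at most $1/2$\\
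\evo{} \cite{zbp} & $1/2$ & exactly $1/2$, even for modular $f$\\
\evo$(\alpha)$, $\alpha>1$ & -- & exactly $1/(1+\alpha)$, even for modular $f$\\
\evo$(\alpha)$, $\alpha<1$ & -- & $0$, even for modular $f$\\
\hline
\end{tabular}
\end{table}

\subsection{Additional Related Work}
Under a cardinality constraint, the $(1+1)$-EA \cite{fn} and the $(\mu+1)$-EA \cite{qxw} can need exponential expected time to exceed a ratio of about $1/2$. In both papers the remedy is to keep one elite per size, which gives $1-1/e$. Our bounds concern algorithms that already use this remedy. Knapsack traps for populations that are not indexed by size appear in \cite{hmz,nr}. Baliga, Xie and Byju \cite{bxb} determine the exact ratio of Greedy+Singleton and show that it falls to $0$ under every cost exponent other than $1$. For \evo$(\alpha)$ the collapse occurs on one side only.

The guarantee in Theorem~\ref{th:alpha} adapts the argument of \cite{yza,zbp}. The decoy in Section~\ref{sec:barrier} plays the part of the slightly denser item in the standard bad examples for greedy methods. Our bounds on descendants are in the spirit of Witt's family trees \cite{witt}.

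\paragraph{Organization.}
Section~\ref{sec:pre} defines the problem and the algorithms. Section~\ref{sec:barrier} proves the general barrier. Section~\ref{sec:alpha} finds the ratio for each exponent, and Section~\ref{sec:knap} strengthens the modular bound for \evo. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}
Let $V$ be a ground set of $n$ items with positive costs, and let $c(S)=\sum_{x\in S}c(x)$. The objective $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. We write $S+x$ for $S\cup\{x\}$ and $f(x\mid S)$ for $f(S+x)-f(S)$. A set is \emph{feasible} if $c(S)\le\beta$, and $K_\beta$ is the largest size of a feasible set. The \emph{density} of $S\neq\emptyset$ is $f(S)/c(S)$.

\begin{problem}[SMC]
Find a feasible set $\OPT$ that maximizes $f$.
\end{problem}

\paragraph{Algorithms.}
For $\alpha\ge0$ let $g(S)=f(S)/c(S)^\alpha$ and $g(\emptyset)=0$. The archive of \evo$(\alpha)$ has slots $F_i$ and $G_i$ for each size $i$, all initially holding $\emptyset$. An iteration picks a parent uniformly from the $2n$ slots with $i<n$. It applies \emph{standard mutation}, which flips each item independently with probability $1/n$. A feasible offspring $X$ of size $i$ replaces $F_i$ if $f(X)>f(F_i)$, and replaces $G_i$ if $g(X)>g(G_i)$. If either happens, $X$ is \emph{accepted}. When $G_i$ is replaced, its best feasible one-item extension is recorded, but this extension is never used as a parent. The output is the best stored or recorded set. The case $\alpha=1$ is \evo.

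In \stevo, with a fixed probability $p\in(0,1]$ the parent is $G_\omega$ instead. The index $\omega$ starts at $0$ and advances after each stage of $\Theta(n)$ such selections. The constant depends on an error parameter, which we take to be fixed in $(0,1)$.

The \emph{polynomial-time ratio} of an algorithm is the supremum of all $\rho$ such that, for some polynomial $T$ and every instance, $T(n)$ iterations give value at least $\rho f(\OPT)$ with probability at least $1/2$. Asymptotic notation refers to $n\to\infty$ with $\eps$ and the parameters of the algorithm fixed. We use Maclaurin's inequality in the following form.

\begin{lemma}[Maclaurin]\label{lem:mac}
If $a_1,\dots,a_n\ge0$ have mean at most $1$ and $I$ is a uniformly random $k$-subset of $\{1,\dots,n\}$, then $\E\prod_{i\in I}a_i\le1$.
\end{lemma}

\section{A Barrier at $1/2$ for Value--Density Algorithms}\label{sec:barrier}
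For nonempty sets of the same size, say that $X$ \emph{beats} $Y$ if $X$ has strictly greater value and strictly greater density.

\begin{definition}[Value--density algorithm]\label{def:vd}
The algorithm stores $\emptyset$ and, for each $i\ge1$, an initially empty pool of feasible sets of size $i$. An iteration has three steps.
\begin{enumerate}
\item A parent is drawn with probability proportional to its weight. Every nonempty pool has total weight in $[1,2]$, and $\emptyset$ has weight in $[1,2n]$.
\item A number $k$ is drawn, with $\Pr[k=1]\ge\lambda$ for a constant $\lambda>0$. A uniformly random $k$-subset of $V$ is flipped.
\item A feasible nonempty offspring joins the pool of its size. Every beaten member of that pool is deleted. Other members may be deleted too, as long as one remains.
\end{enumerate}
The weights, the law of $k$ and the optional deletions may depend arbitrarily on the history. The output is a feasible set obtained by adding at most one item to $\emptyset$ or to a generated set.
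\end{definition}

Suppose that $\varphi>0$ is nondecreasing and $\varphi(c)/c$ is nonincreasing. If $X$ beats $Y$, then $X$ has the larger value of $f/\varphi(c)$. To see this, compare values when $c(X)\le c(Y)$, and write $f/\varphi(c)=(f/c)\cdot c/\varphi(c)$ otherwise. So the definition covers EAMC, \evo{} and their versions with any number of such surrogates, provided all nonempty sets have positive value, as they do below.

\begin{theorem}\label{th:barrier}
Fix $\eps,\lambda>0$. For every large $n$ there is a weighted coverage instance on which each value--density algorithm, with probability $1-2^{-\Omega(n)}$, outputs value at most $(1/2+\eps)f(\OPT)$ throughout its first $2^{\Omega(n)}$ iterations. With standard mutation this holds for $n^{\Omega(n)}$ iterations. The latter bound also holds for \stevo.
\end{theorem}

\paragraph{The instance.}
Fix an integer $q\ge\max\{3,2/\eps\}$ and a constant $z$ with $z^{1/q}\ge2^{q+2}e^{24q/\lambda}$. Let $m=\lfloor n/(4z)\rfloor$ and $\beta=3qm$. There is one \emph{anchor} of cost $2qm$, and a set $O$ of $m$ \emph{prizes} of cost $q$ each. The other items are split as evenly as possible into \emph{decoys} of cost $qm+1$ and \emph{dust} items of cost $1$. With $b=(1+2/q)(m+1)$, put
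\[
f(S)=m\cdot\mathbf 1[\text{anchor}\in S]+\frac{\#\text{dust in }S}{\beta}+
\begin{cases}b&\text{if $S$ contains a decoy,}\\ |S\cap O|&\text{otherwise.}\end{cases}
\]
This is a weighted coverage function: each prize covers its own point of weight $1$, and each decoy covers all these points and one common point of weight $b-m$. The anchor with all prizes is feasible, so $f(\OPT)\ge2m$. A feasible set containing the anchor has no decoy and at most $qm+1$ items.

Call a set \emph{dangerous} if it has at most $qm+1$ items and at least $m/q$ prizes. Until a dangerous set is generated, an output with the anchor has value at most $m+m/q+2$, and one without it has value at most $b+1$. Both are below $(1/2+\eps)2m$ for large $n$. It therefore suffices to bound the time until the first dangerous set.

For $1\le i\le2qm$, let $Z_i$ denote any set of one decoy and $i-1$ dust items. It costs $qm+i\le\beta$.

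\begin{lemma}\label{lem:beat}
$Z_i$ beats every feasible set $X$ of size $i$ that is neither dangerous nor of the form $Z_i$.
\end{lemma}
\begin{proof}
If $X$ contains a decoy, then it has no anchor, less dust than $Z_i$, and greater cost. If $X$ contains the anchor, then $f(X)<m+m/q+1\le b$ and $c(X)\ge2qm+i-1\ge c(Z_i)$. Otherwise $X$ consists of $j\le m$ prizes and $i-j$ dust items, and $f(X)\le m+1<b$. Its density is
\[
\frac{i/\beta+j(1-1/\beta)}{i+j(q-1)}\le\frac{m+1}{i+m(q-1)}\le\frac{q}{q-1}\cdot\frac{m+1}{qm+i}<\frac{b}{qm+i},
\]
where the first inequality holds because the left side increases with $j$.
\end{proof}

Call pool $i$ \emph{frozen} once some $Z_i$ has been generated, and regard $\{\emptyset\}$ as a frozen pool $0$. By Lemma~\ref{lem:beat}, a frozen pool $i\ge1$ holds only sets $Z_i$ until a dangerous set appears. To show that the pools freeze before prizes accumulate, we use the potential $\psi(X)=z^{|X\cap O|}2^{-|X|}$. Every dangerous $X$ satisfies
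\begin{equation}\label{eq:psi}
\psi(X)\ge z^{m/q}2^{-qm-1}\ge\tfrac12\,4^me^{24qm/\lambda}.
\end{equation}

\begin{lemma}\label{lem:mut}
For every $k$, the offspring $X$ of a feasible parent $S$ satisfies $\E\psi(X)\le\psi(S)$ and $\E2^{-|X|}\le2^{-|S|}$.
\end{lemma}
\begin{proof}
A flip multiplies $\psi$ by $z/2$ if it adds a prize, by $1/2$ if it adds another item, and by at most $2$ if it removes an item. The mean of these $n$ factors is at most $zm/(2n)+1/2+2\beta/n\le1$, so Lemma~\ref{lem:mac} applies. The second bound follows in the same way with $1$ in place of $z$ in the factors.
\end{proof}

\begin{lemma}\label{lem:freeze}
With probability $1-2^{-\Omega(n)}$, pools $1,\dots,2qm$ are all frozen before any dangerous set is generated.
\end{lemma}
\begin{proof}
Give each iteration an exponential duration whose rate is the current total weight. Each stored set then reproduces at a rate equal to its weight. A frozen pool $i<2qm$ generates $Z_{i+1}$ at rate at least $\lambda/3$, because at least $n/3$ single flips do so. Let $t^*=12qm/\lambda$. A Poisson variable of mean $4qm$ is below $2qm$ with probability $2^{-\Omega(n)}$. Except with that probability, by time $t^*$ either all these pools are frozen or a dangerous set has appeared.

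Let $W(t)$ be the sum of $\psi$ over all offspring generated by time $t$. Each nonempty stored set is an earlier offspring and has weight at most $2$. Lemma~\ref{lem:mut} gives
\[
\E W(t)\le\int_0^t\bigl(2n+2\,\E W(u)\bigr)\,du,
\]
and hence $\E W(t)\le ne^{2t}$. By (\ref{eq:psi}) and Markov's inequality, a dangerous set appears by time $t^*$ with probability at most $2n4^{-m}$.

For \stevo, let iterations occur at rate $2n$. If pool $\omega$ is frozen when its stage begins, the $\Theta(n)$ selections in that stage freeze pool $\omega+1$, except with probability $2^{-\Omega(n)}$. Stop the process at the first such failure, at the first dangerous set, or after $2qm$ stages. Up to that point every biased parent has $\psi\le1$, and uniform selection uses each slot at rate at most $1$. So the bound on $\E W$ still holds. With probability $1-2^{-\Omega(n)}$ these stages take time at most $Cqm$, where $C$ depends only on the parameters of the algorithm. Choosing the instance with $\lambda\le12/C$ completes the argument.
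\end{proof}

\paragraph{Bound on the escape time.}
Suppose that the pools are frozen and no dangerous set has appeared. A parent of size at most $2qm$ has no prizes. By Lemma~\ref{lem:mut} and (\ref{eq:psi}), its offspring is dangerous with probability at most $2\cdot4^{-m}$. A larger parent must shrink by at least $qm$ items, which has probability at most $2^{-qm}$ by the same lemma. Both cases need at least $m/q$ flips, so under standard mutation the probability is at most $1/\lceil m/q\rceil!=n^{-\Omega(n)}$. A union bound over the iterations and Lemma~\ref{lem:freeze} prove Theorem~\ref{th:barrier}.

\section{The Exact Ratio of \evo$(\alpha)$}\label{sec:alpha}
\begin{theorem}\label{th:alpha}
The polynomial-time ratio of \evo$(\alpha)$ is
\[
\rho(\alpha)=\begin{cases}0&\text{if }0\le\alpha<1,\\ 1/(1+\alpha)&\text{if }\alpha\ge1.\end{cases}
\]
More precisely:
\begin{enumerate}
\item[(a)] Value $\rho(\alpha)f(\OPT)$ is reached within $2en^2K_\beta$ iterations in expectation.
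\item[(b)] For every $\eps>0$ and large $n$ there is an instance with modular $f$ on which, with probability $1-o(1)$, the output after $n^{(\ln n)^{1/4}}$ iterations has value at most $(\rho(\alpha)+\eps)f(\OPT)$.
\end{enumerate}
\end{theorem}

\paragraph{Proof of part (a).}
Let $\alpha\ge1$, $\rho=1/(1+\alpha)$ and $f(\OPT)=1$. Let $o^*$ be a costliest item of $\OPT$ and put $s=\beta-c(o^*)$. A prescribed single flip in a prescribed slot has probability at least $1/(2en^2)$. If $s=0$, one such flip produces $\OPT=\{o^*\}$, so assume $s>0$.

Call $S$ \emph{good} if $f(S)\ge\rho\,(c(S)/s)^\alpha$. The empty set is good. Once a feasible good set of size $i$ has been generated, $G_i$ always holds a good set of size $i$. Let $S$ be the largest good set in the $G$-slots, and suppose that value $\rho$ has not been reached. Then $c(S)<s$, so any one item of $\OPT$ can be added to $S$.

If $f(S+o^*)\ge\rho$, a single flip finishes. Otherwise submodularity gives
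\[
\sum_{o\in\OPT\setminus\{o^*\}}f(o\mid S)\ge1-f(S+o^*)>\alpha\rho .
\]
These items cost at most $s$ in total, so one of them has $f(o\mid S)>\alpha\rho\,c(o)/s$. Put $x=c(S)/s$ and $y=c(S+o)/s$. Since $t^\alpha$ has slope at most $\alpha$ on $[0,1]$,
\[
f(S+o)\ge\rho\bigl(x^\alpha+\alpha(y-x)\bigr)\ge\rho\min\{1,y\}^\alpha .
\]
Thus a single flip either finishes or gives a larger good set. At most $K_\beta$ such flips are needed, and the $F$-slots retain the value reached.\qed

\paragraph{The instance for part (b).}
The idea is to keep the slots that would welcome a good item so full of cheap, poor items that no good item fits. We may assume $\eps<1/10$, and it suffices to prove the bound with $6\eps$ in place of $\eps$.

Call the $F$-slots \emph{value slots}, and do the same for the $G$-slots when $\alpha<1$. A value slot ranks sets by a score $f/c^\gamma$ with $\gamma\in\{0,\alpha\}\cap[0,1)$. For these $\gamma$ define
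\[
\sigma_\gamma(x,u)=\frac{\eps x+u}{(x+u)^\gamma}\qquad(x,u\ge0,\ x+u\le1),
\]
with $\sigma_\gamma(0,0)=0$. This function is continuous on the triangle, smooth near $(1,0)$, and equal to $\eps x^{1-\gamma}$ when $u=0$. We can therefore fix $\delta\in(0,\eps)$, and then $\eta\in(0,\delta)$, so that for each such $\gamma$:
\begin{enumerate}
\item[(P1)] If $x\ge1-2\delta$, then $\sigma_\gamma<2\eps$ and $\partial\sigma_\gamma/\partial x>0$.
\item[(P2)] If $u\le2\eta$, then $\sigma_\gamma<2\eps$. If in addition $\sigma_\gamma\ge\eps(1-\eta)$, then $x\ge1-\delta/2$.
\end{enumerate}
Let $L=\lceil10^5/\eta\rceil$. For an integer $m=m(n)\to\infty$, put $R=m^2$, $h=\lfloor\eta R\rfloor$ and $\beta=R+\frac12$. The objective is modular, with five kinds of items.
\begin{center}
\begin{tabular}{lccccc}
\hline
 & booster & prize & blocker & filler & dust\\
\hline
cost & $1/2$ & $m$ & $R-h$ & $L$ & $1$\\
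value & $v=(1+\eps)R/\alpha$ & $m$ & $2\eps R$ & $\eps L$ & $\eps$\\
copies & $1$ & $m$ & at least $1$ & $n-o(n)$ & $\xi n$\\
\hline
\end{tabular}
\end{center}
When $\alpha<1$ we omit the booster and set $v=0$. The multiplicities will be chosen later, subject to $R\le n^{1/4}$, $\xi n\ge2\beta$ and $\xi\beta^3\to0$. The optimum consists of all prizes and the booster, if present. It has value $v+R$, and the density-greedy algorithm finds it.

For a set $S$, let $J(S)$ be the total cost of its dust and fillers, and $P(S)$ the total cost of its prizes. The \emph{slack} of a blocker-free set is $R-J-P$. A size is \emph{high} if no feasible set of that size contains a blocker and the size is positive. High sizes exceed $h+1$. The \emph{composition} of a set is the number of items it has of each kind. Acceptance needs a strict improvement, so each composition is accepted at most once. In particular the archive changes $O(\beta^3)$ times in the whole run.

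Put $r=\lfloor m/(4L)\rfloor$. A mutation is \emph{short} if it removes at most $r$ items and adds at most $r$ prizes. A parent has at most $R+1$ items, so
\begin{equation}\label{eq:short}
\Pr[\text{a given mutation is not short}]\le2\bigl((R+1)/n\bigr)^{r+1}\le n^{-r/2}.
\end{equation}

Unlike the pools of Section~\ref{sec:barrier}, these slots need not freeze. A set with an extra prize can spread to smaller sizes by shedding dust, and this might free room for another prize. The main step is to show that fillers take up the room first.

\begin{definition}[Individuals and chains]
An \emph{individual} is an offspring accepted into a value slot of high size. It lives while it occupies such a slot. Its \emph{children} are the individuals produced from it by short mutations when one of those slots is selected. It is \emph{loose} if $J\ge(1-\delta)R$ and its slack is at least $m/4$. A \emph{chain} is a sequence $S_0,\dots,S_t$ in which each term is a child of the previous one and $S_0,\dots,S_{t-1}$ are loose.
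\end{definition}

\begin{lemma}\label{lem:chain}
With probability $1-o(1)$, every chain in the entire run satisfies $J(S_0)-J(S_t)<m/4$.
\end{lemma}
\begin{proof}
Let $\zeta=100^{1/L}<1.001$, and give a child $S'$ of $S$ the weight $\zeta^{J(S)-J(S')}$. We claim that the children of a loose $S$ have expected total weight at most $3/4$, conditionally on the history up to the birth of $S$.

Sample in advance an infinite sequence of independent mutations to be applied to $S$. A \emph{repair} removes one dust item, adds one filler and does nothing else. Its result is feasible, and by (P1) it outranks $S$ in every value slot. So only the mutations up to and including the first repair can produce children.

Let $D$ be the number of dust items in $S$, and let $\nu=n-o(n)$ be the number of fillers outside $S$. As $S$ has high size, $D\ge h-m-R/L\ge\eta R/2$. A repair therefore has probability
\[
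D\nu n^{-2}(1-1/n)^{n-2}\ge\eta R/(6n).
\]
A short mutation cannot make room for a blocker. The other mutations that can produce children fall into four cases.

\emph{Case 1: $j\ge1$ fillers are added, at most one dust item is removed, and nothing else changes.} Each composition is accepted at most once. The total weight is at most $(1+\zeta)\sum_{j\ge1}100^{-j}<0.021$.

\emph{Case 2: one dust item is removed and nothing else changes.} There is at most one such child. A repair is $\nu/(n-1)=1-o(1)$ times as likely as this mutation. So the expected weight is at most $\zeta(1/2+o(1))$.

\emph{Case 3: $d\ge1$ dust items and $j\ge0$ fillers are added, and nothing else changes.} There are at most $\beta^2$ feasible pairs $(d,j)$, each giving at most one child. If $d+jL>m/4-L$, its weight is at most $100\zeta^{-m/4}$. Otherwise, adding $d-1$ dust items and $j+1$ fillers is also feasible, and by (P1) it gives a better set of the same size. The child is then accepted only if its mutation comes before this better one. The probability of that is at most the ratio of the two mutation probabilities, which is at most $\xi n(j+1)/(\nu-j)=O(\xi\beta)$. As the weight is at most $1$, this case contributes $O(\beta^2\zeta^{-m/4}+\xi\beta^3)=o(1)$.

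\emph{Case 4: a filler is removed, or a prize or the booster is flipped, or one dust item is removed and another is flipped.} If $N$ items are removed, the weight is at most $100^N$. For any fixed item $x$,
\[
\E\bigl[100^N\mathbf 1[x\text{ is flipped}]\bigr]\le\frac{100}{n}\Bigl(1+\frac{99}{n}\Bigr)^{R+1}\le\frac{101}{n}.
\]
For a fixed pair of items the corresponding bound is $O(n^{-2})$. So one mutation contributes at most $101(R/L+m+1)/n+O(\xi\beta/n)$ in expectation. By Wald's identity, the total up to the first repair is at most $606/(\eta L)+o(1)\le0.007+o(1)$.

The four cases sum to less than $3/4$ for large $n$, which proves the claim. Now fix an individual $S_0$ and condition successively on the births of its descendants. The expected sum of $\zeta^{J(S_0)-J(S_t)}$ over chains with $t$ steps from $S_0$ is at most $(3/4)^t$. By Markov's inequality, $S_0$ starts a violating chain with probability at most $3\zeta^{-m/4}$. There are $O(\beta^3)=O(m^6)$ individuals, and a union bound finishes the proof.
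\end{proof}

We next describe the state in which the trap closes. The \emph{reference sets} are the following, each together with the booster when it exists:
\begin{itemize}
\item $D_d$, for $0\le d\le R$, consists of $d$ dust items;
\item $E_d$, for $0\le d\le R$, consists of $d$ dust items and $\lfloor(R-d)/L\rfloor$ fillers;
\item $B_d$, for $0\le d\le h$, consists of $d$ dust items and one blocker.
\end{itemize}
The sets $E_d$ have slack below $L$. Their size grows by $0$ or $1$ with $d$, so they cover every feasible high size. The sets $B_d$ cover every size of at least $2$ that is not high. The archive is \emph{saturated} if no reference set would be accepted. Once saturated, it stays so.

\begin{lemma}\label{lem:G}
If $\alpha\ge1$, then $D_d$ is the only composition that maximizes $g$ among sets of size $d+1$.
\end{lemma}
\begin{proof}
Let $\kappa=m/(m-1)$. Every item $x$ other than the booster has value at most $\eps+\kappa(c(x)-1)$. So a set $X$ of size $d+1$ with another composition has $\Delta=c(X)-c(D_d)>0$ and $f(X)\le f(D_d)+\kappa\Delta$. For large $n$ we have $f(D_d)\ge v>\kappa\beta/\alpha\ge\kappa c(D_d)/\alpha$. Bernoulli's inequality now gives
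\[
\frac{f(X)}{f(D_d)}<1+\frac{\alpha\Delta}{c(D_d)}\le\Bigl(\frac{c(X)}{c(D_d)}\Bigr)^\alpha.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:trap}
Suppose that the conclusion of Lemma~\ref{lem:chain} holds, that the first $T$ mutations are short, and that no prize is added to a nonempty parent before saturation. Then the output after $T$ iterations has value at most $(\rho(\alpha)+6\eps)f(\OPT)$.
\end{lemma}
\begin{proof}
Up to saturation, every generated set has $P\le rm\le h$. From saturation on, we prove two invariants by induction on time:
\begin{enumerate}
\item[(I1)] every living individual has $J\ge(1-\delta)R$;
\item[(I2)] every slot other than the high value slots holds a set with $P\le h$.
\end{enumerate}
As long as they hold, shortness implies that every offspring satisfies
\begin{equation}\label{eq:dich}
J\ge(1-2\delta)R\qquad\text{or}\qquad P\le h+rm\le2\eta R .
\end{equation}
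By (P1) and (P2), every feasible blocker-free offspring then has $\sigma_\gamma(J/R,P/R)<2\eps$.

\emph{Invariant (I2).} In a value slot, such an offspring scores below every $B_d$. After saturation, a value slot whose size is at least $2$ and not high therefore holds a set with a blocker, and such a set has $P\le h$. Sets of size at most $1$ have $P\le m\le h$. When $\alpha\ge1$, the nonempty $G$-slots hold the sets $D_d$ by Lemma~\ref{lem:G}.

\emph{Invariant (I1).} Call an individual a \emph{founder} if it is alive at saturation, or is born later from a slot covered by (I2). A founder has $P\le2\eta R$. In some value slot it scores at least as well as a set $E_d$, so $\sigma_\gamma\ge\eps(1-L/R)\ge\eps(1-\eta)$. Write $y=R-J$, which is the slack plus $P$. By (P2), a founder has $y\le\delta R/2$.

Every later individual descends from a founder through children. Fix such a line of descent, and let $Y$ be the founder's $y$ rounded up to a multiple of $m$. We show by induction along the line that $y<Y+m$. This gives $y<\delta R/2+2m\le\delta R$, which is (I1).

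An earlier member that is not loose has slack below $m/4$. Its $P$ is a multiple of $m$ below $Y+m$, so $P\le Y$ and $y<Y+m/4$. Since $rL\le m/4$, its child has $y<Y+m/2$. The current member is reached by a chain, possibly with no steps, from such a child or from the founder. Lemma~\ref{lem:chain} gives $y<Y+3m/4$, as required.

\emph{The output.} Apart from the booster, a feasible generated set is worth less than $2\eps R$ if it has no blocker, by (\ref{eq:dich}) with $\gamma=0$. With a blocker it is worth at most $2\eps R+h\le3\eps R$. After one more item the total is at most $v+5\eps R$. Dividing by $v+R$ gives the bound.
\end{proof}

\paragraph{Proof of part (b).}
Take $m=\lfloor(\ln n)^{1/3}\rfloor$, with $\lfloor n/\beta^4\rfloor$ dust items and equally many blockers. Only $O(\beta)$ slots are ever nonempty, so the parent is $\emptyset$ with probability $1-O(\beta/n)$. A mutation of $\emptyset$ produces any given reference composition with probability at least $n^{-1}\beta^{-O(\beta)}=n^{-1-o(1)}$. Hence the archive is saturated within $n^{3/2}$ iterations with probability $1-o(1)$. The probability that a prize is added to a nonempty parent during this time is $O(n^{3/2}\beta m/n^2)=o(1)$.

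Since $r=\Theta((\ln n)^{1/3})$, inequality (\ref{eq:short}) shows that the first $n^{(\ln n)^{1/4}}$ mutations are short with probability $1-o(1)$. Part (b) now follows from Lemmas~\ref{lem:chain} and~\ref{lem:trap}. Together with part (a) and Markov's inequality, this proves Theorem~\ref{th:alpha}.

\section{\evo{} on the Linear Knapsack Problem}\label{sec:knap}
The last proof kept feasible sets small so that single mutations could saturate the archive. For $\alpha=1$ we show that the algorithm saturates its own archive step by step, which allows a much larger $m$.

\begin{theorem}\label{th:knap}
For every $\eps>0$ and large $n$ there is an instance with modular $f$ that the density-greedy algorithm solves exactly, and on which, with probability $1-o(1)$, the output of \evo{} after $\exp(n^{1/40})$ iterations has value at most $(1/2+\eps)f(\OPT)$.
\end{theorem}

Use the instance of Section~\ref{sec:alpha} with $\alpha=1$, $m=\lfloor n^{1/40}\rfloor$, $\lfloor n^{2/3}\rfloor$ dust items and $\lfloor n^{1/3}\rfloor$ blockers. Since $v>\beta$, every feasible set with the booster exceeds every feasible set without it in both value and density.

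\begin{definition}[Moves and levels]
A \emph{move} of level $1$, $2$ or $3$ adds to a stored set one filler, one dust item or one blocker, respectively. Adding the booster to $\emptyset$ is also a move of level $1$. A move is \emph{open} if its result would be accepted.

An iteration has level $0$ if its parent is $\emptyset$ and the booster is not added. For any other iteration, disregard an addition of the booster to $\emptyset$. Its level is then the first of the following that applies: $1$ if it only adds fillers; $2$ if it only adds fillers and one dust item; $3$ if it only adds fillers, dust and blockers; and $4$ otherwise.
\end{definition}

\begin{lemma}\label{lem:order}
With probability $1-o(1)$, no iteration of level greater than $\ell$ occurs while a move of level $\ell$ is open, for $\ell=1,2,3$.
\end{lemma}
\begin{proof}
An iteration has positive level with probability $O(\beta/n)$. Given this, its level exceeds $1$, $2$ and $3$ with probabilities $O(n^{-1/3})$, $O(n^{-2/3})$ and $O(\beta/n)$, respectively. So its level exceeds $\ell$ with probability $O(\beta^2n^{-1-\ell/3})$.

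While a move of level $\ell$ is open, each iteration changes the archive with probability $\Omega(n^{-1-(\ell-1)/3})$, because any unused item of the same kind will do. Thus a violation occurs no later than the next change with probability $O(\beta^2n^{-1/3})$. There are $O(\beta^3)$ changes, and $\beta^5n^{-1/3}=O(n^{-1/12})$.
\end{proof}

\begin{lemma}\label{lem:sat}
On the event of Lemma~\ref{lem:order}, the archive is saturated by the first time that no move is open.
\end{lemma}
\begin{proof}
Consider the period until $G_{d+1}$ holds $D_d$ for every $d\le R$. By Lemma~\ref{lem:G}, the first missing $D_d$ is the result of an open move of level at most $2$. So all iterations in this period have level at most $2$. Every generated set with the booster therefore contains only dust and fillers besides it. Among such sets of a given size, the density $(v+\eps J)/(\frac12+J)$ strictly increases with the number of dust items.

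Let $d$ be the largest number of dust items in a feasible set with the booster generated so far. During the period, $d$ rises from $0$ to $R$ in steps of one. Each step is an iteration of level $2$, so no move of level $1$ is open just before it. We claim that $E_d$ has been generated by that moment.

Take a feasible generated set with the booster and $d$ dust items. The $G$-slot of its size holds a set that is at least as dense. By the maximality of $d$, the two have the same composition. If another filler fits, then adding it is not an open move. By the same reasoning, the next $G$-slot already holds the resulting composition. Repeating this argument leads to $E_d$.

Hence all $D_d$ and all $E_d$, including $E_R=D_R$, have been generated by the end of the period. Finally, $B_d$ results from a move of level $3$ applied to the stored set $D_d$. It would not be accepted once no move is open.
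\end{proof}

On the event of Lemma~\ref{lem:order}, some move is therefore open at all times before saturation. No iteration of level $4$ occurs during that time, so no prize is added to a nonempty parent. Since $r=\Theta(n^{1/40})$, inequality (\ref{eq:short}) shows that the first $\exp(n^{1/40})$ mutations are short with probability $1-o(1)$. Lemmas~\ref{lem:chain} and~\ref{lem:trap}, with $\eps$ rescaled, give Theorem~\ref{th:knap}.

\section{Conclusions}\label{sec:conc}
In the worst case, the ratio that \evo{} reaches after $O(n^3)$ iterations does not improve by any constant for $n^{\Omega(n)}$ iterations, and no other cost exponent does as well. Our instances are adversarial and their constants are large, so the results are consistent with the good experimental performance reported in \cite{zbp}. They do restrict the design of better algorithms. With selection and mutation as in Definition~\ref{def:vd}, passing $1/2$ requires sometimes keeping a set that is both less valuable and less dense than another of its size. We leave open the exact escape time of \evo{} on modular objectives, and the ratio obtained by keeping elites for exponents on both sides of $1$ beyond the pair $\{0,\alpha\}$.

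\end{document}
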